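# Weight decay lets Adam reach the optimal risk in the training of deep neural networks: a sharp limit to non-convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do, Jentzen, and Riekert proved that Adam and many other stochastic gradient descent methods stay away from the optimal true risk with positive probability, for every fully-connected architecture and every non-constant regression function. Their class of optimizers excludes weight decay. We determine how much weight decay their theorem tolerates. Consider ReLU networks whose weights decay to zero and whose hidden biases decay to a number $s$, at rates $\kappa_n\to0$. The theorem remains true, even with dropout, if $s\le0$ or $\sum_n\kappa_n<\infty$. In every other case, one fixed schedule makes Adam with dropout come arbitrarily close to the optimal risk almost surely, for all architectures with scalar output, all data distributions, and all initializations. This positive result holds for general activations. For ReLU networks and Gaussian label noise we obtain the same conclusion with learning rates that decrease to zero almost as fast as $1/\log n$.

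## 1 Introduction

Deep artificial neural networks (ANNs) are usually trained by a variant of stochastic gradient descent (SGD), most often Adam [13] or its version with weight decay, AdamW [15]. A basic question is whether the iterates $\Theta_n$ can bring the true risk $\mathfrak L$ down to the smallest value that the architecture allows.

Do, Jentzen, and Riekert [6, Theorem 1.2 and Corollary 4.7] gave a very general negative answer. For Gaussian initialization and every non-constant activation that is constant on some interval, they proved that
$$\mathbb P\Big(\inf_{n}\mathfrak L(\Theta_n)>\inf_\theta\mathfrak L(\theta)\Big)>0 \tag{1.1}$$
for all architectures, all non-constant regression functions, and all learning rates. They require of the optimizer only that a parameter stays put as long as all its gradients have vanished.

Weight decay violates this requirement. One might expect the restriction to be technical, since weight decay does not remove local minima. We show that it is essential, in two ways.

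1. In Theorem 1.2 we find the exact amount of weight decay up to which (1.1) persists. Beyond it, a single schedule makes the probability in (1.1) zero for all learning problems at once.
2. In Theorem 1.3 we obtain the same conclusion for explicit decreasing learning rates when the labels carry Gaussian noise.

### 1.1 Deep ANNs, dropout, and AdamW

Operations on vectors act coordinatewise, $\|\cdot\|$ is the maximum norm, and $e_j$ is the unit vector of the parameter $j$.

**Setting 1.1.**

*Networks.* Let $L\ge2$ and $\ell_0,\dots,\ell_L\in\mathbb N$ with $\ell_L=1$. Let $A\colon\mathbb R\to\mathbb R$ be continuous, non-constant, and $C^1$ outside a finite set $S$. Give $A'$ arbitrary values on $S$, and assume that $|A'|$ is bounded by a polynomial.

A parameter vector is $\theta=(W_1,b_1,\dots,W_L,b_L)\in\mathbb R^{\mathfrak d}$, with $W_k\in\mathbb R^{\ell_k\times\ell_{k-1}}$ and $b_k\in\mathbb R^{\ell_k}$. A *mask* is $D=(D_0,\dots,D_{L-1})$ with $D_k\in[0,\infty)^{\ell_k}$. It *drops* the unit $(k,i)$ if $D_{k,i}=0$ and *retains* it otherwise. For an input $x$ put
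$$h_0=D_0\odot x,\qquad z_k=W_kh_{k-1}+b_k,\qquad h_k=D_k\odot A(z_k),\qquad \mathcal N^\theta(x,D)=z_L .$$
The gradient $\nabla\mathcal N^\theta(x,D)$ with respect to $\theta$ is defined by backpropagation. Its entry at $b_{k,i}$ is $\delta_{k,i}$ and its entry at $W_{k,ij}$ is $\delta_{k,i}h_{k-1,j}$, where
$$\delta_{L,1}=1,\qquad \delta_{k,i}=D_{k,i}A'(z_{k,i})\sum_jW_{k+1,ji}\,\delta_{k+1,j}. \tag{1.2}$$

*Data.* Let $(X,Y)$ take values in $\mathbb R^{\ell_0}\times\mathbb R$. Assume that $X$ is bounded, $\mathbb E[Y^2]<\infty$, and $\mathbb P(\mathbb E[Y|X]=\mathbb E[Y])<1$. The true risk is the continuous function
$$\mathfrak L(\theta)=\mathbb E\big[|\mathcal N^\theta(X,\mathbf 1)-Y|^2\big].$$
Let $M\in\mathbb N$, and let $p_n\ge0$ satisfy $\sup_np_n<1$. For $n\in\mathbb N$ and $q\le M$ let $(X_n^q,Y_n^q)$ be a copy of $(X,Y)$. Let $D_n^q$ be a mask whose entries are $0$ with probability $p_n$ and $1/(1-p_n)$ otherwise. The data pairs, the mask entries, and the initial value $\Theta_0$ are independent.

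*Optimizer.* Let $\varepsilon>0$, and let $0\le\beta_1<\beta_2<1$ or $\beta_1=\beta_2=0$. Let $\gamma_n\ge0$, $\kappa_n\in[0,1)$, and $s\in\mathbb R$. Let $\theta^s$ be the vector whose hidden biases equal $s$ and whose other entries vanish. Put $m_0=v_0=0$ and
$$
\begin{aligned}
g_n&=\frac2M\sum_{q=1}^M\big(\mathcal N^{\Theta_{n-1}}(X_n^q,D_n^q)-Y_n^q\big)\nabla\mathcal N^{\Theta_{n-1}}(X_n^q,D_n^q),\\
m_n&=\beta_1m_{n-1}+(1-\beta_1)g_n,\qquad v_n=\beta_2v_{n-1}+(1-\beta_2)g_n^2,\\
u_n&=\frac{m_n/(1-\beta_1^n)}{\varepsilon+\sqrt{v_n/(1-\beta_2^n)}},\qquad
\Theta_n=\Theta_{n-1}-\kappa_n(\Theta_{n-1}-\theta^s)-\gamma_nu_n .
\end{aligned}\tag{1.3}
$$
Finally, write $\psi(t)=t/(\varepsilon+|t|)$.

For $s=0$ this is AdamW with standard dropout [19] on the input and hidden units. For general $s$, subtracting $s$ from the hidden biases turns (1.3) into standard AdamW for the activation $A(\cdot+s)$. That activation satisfies the hypotheses of [6] whenever $A$ does.

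### 1.2 The exact threshold for weight decay

**Theorem 1.2.** *Let $\kappa_n\in[0,1)$ converge to zero.*

**(i)** *Assume Setting 1.1. Let $A$ be constant on an unbounded open interval $I$, and let $\Theta_0$ have a strictly positive density. If $\sum_n\kappa_n<\infty$ or $s\in\overline I$, then (1.1) holds.*

**(ii)** *Suppose that $\sum_n\kappa_n=\infty$. Then there are learning rates $\gamma_n>0$ and dropout rates $p_n\to0$, depending only on $(\kappa_n)$, with the following property. In every instance of Setting 1.1 that uses these three sequences and satisfies $\beta_2>0$, $s\notin S$, and $A(s)A'(s)\ne0$,*
$$\mathbb P\Big(\liminf_{n\to\infty}\mathfrak L(\Theta_n)=\inf_\theta\mathfrak L(\theta)\Big)=1. \tag{1.4}$$

For the ReLU $A(z)=\max\{z,0\}$ and its powers, the two parts are complementary: (1.1) holds for all schedules if and only if $s\le0$ or $\sum_n\kappa_n<\infty$. For example, decay at rate $1/(n\log n)$ towards an arbitrarily small positive bias is enough to defeat (1.1). Dropout without weight decay is not.

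Every activation in Setting 1.1 admits a number $s$ as in (ii). For the hard sigmoid, the logistic function, and softplus one may take $s=0$. The condition $A(s)A'(s)\neq0$ cannot be removed from a statement about all initializations, because otherwise the network started at $\theta^s$ remains a constant function forever.

### 1.3 Reaching the optimal risk with decreasing learning rates

The learning rates constructed for Theorem 1.2(ii) are unbounded and far from monotone. With noisy labels neither feature is needed.

**Theorem 1.3.** *Assume Setting 1.1 with the ReLU activation, $s>0$, $p_n=p$, and $\kappa_n=\gamma_n\lambda_n$. Let $Y=\varphi(X)+\sigma\xi$, where $\varphi(X)$ is bounded, $\sigma>0$, and $\xi$ is standard normal and independent of $X$. Let $(\gamma_n)$ and $(\lambda_n)$ be positive, non-increasing null sequences such that*
$$\gamma_n\lambda_n^C\log n\to\infty\qquad\text{for every }C>0. \tag{1.5}$$
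*Then (1.4) holds in each of the following cases:*

**(a)** *$p>0$;*

**(b)** *$p=0$, $\varphi$ is affine, and the support of $X$ lies in no affine hyperplane.*

One may take $\gamma_n=(\log(n+2))^{-\alpha}$ with $0<\alpha<1$, and $\lambda_n=1/\log\log(n+20)$. Case (b) shows that weight decay alone can defeat (1.1), at every depth and width. Proposition 5.4 shows that the theorem, in the stated generality, fails for learning rates of order $1/\log n$.

Both theorems concern the best iterates, as (1.1) does. Corollary 5.3 deduces that, under the hypotheses of Theorem 1.3, the risk of the checkpoint chosen on validation data converges to the optimal risk almost surely. We do not claim convergence of the last iterate. The proofs rely on rare sequences of samples and give no practical running time.

### 1.4 Literature review

Failure of training through inactive neurons is studied in [4, 5, 6, 11, 16]. Theorem 1.2(i) adapts the argument of [6] and serves to locate the threshold. The main contributions here are Theorems 1.2(ii) and 1.3.

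Known guarantees of global optimality typically use a special target, such as a constant one [10], strong overparametrization [7], many independent initializations [12], or noise that acts in all parameter directions. The last group includes simulated annealing [8, 9], from which the scale $1/\log n$ is familiar. Hitting times of global minima for SGD are analysed by large deviations in [1], and [21] proves almost sure entry of AdamW into a region of lower loss in a specific example. Gradient noise in ANNs is degenerate and preserves vanishing and duplicated neurons [3], so results for non-degenerate noise do not apply here. We are not aware of an earlier proof of (1.4) for a single run of an Adam-type method on arbitrary fixed architectures and data.

Regularizing towards the initial parameters to keep a network trainable was proposed in [14]. Deducing recurrence from the reachable states of a control system is classical [17], and Lemma 4.2 is a form of Bony's invariance theorem [2]. Bounds like Lemma 2.1 appear in [20], and the damping of large gradients by Adam's second moment is exploited in [18]. The new ingredient is that Adam's normalization, combined with dropout, can move the parameters of a deep network one at a time.

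### 1.5 Structure of this article

Section 2 contains an a priori bound and the proof of Theorem 1.2(i). Section 3 proves Theorem 1.2(ii). Section 4 shows that nearly optimal parameters can be reached by infinitesimal steps. Section 5 deduces Theorem 1.3 and treats checkpoint selection and faster decreasing learning rates.

## 2 Non-convergence under weak weight decay

In this section we bound the iterates and show that an inactive first layer survives weak weight decay. Throughout the article, $C$ denotes finite constants that may change from line to line.

### 2.1 A priori bounds

**Lemma 2.1.** *In Setting 1.1 there is $U<\infty$, depending only on $\beta_1$ and $\beta_2$, such that*
$$\|u_n\|\le U\qquad\text{and}\qquad\|\Theta_n-\theta^s\|\le(1-\kappa_n)\|\Theta_{n-1}-\theta^s\|+\gamma_n\|u_n\|. \tag{2.1}$$

*Proof.* If $\beta_1=\beta_2=0$, take $U=1$. Otherwise $\beta_1^2<\beta_2$, and the Cauchy–Schwarz inequality gives
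$$\frac{|m_n|}{1-\beta_1^n}\le\sum_{i<n}\beta_1^i|g_{n-i}|\le\Big(1-\frac{\beta_1^2}{\beta_2}\Big)^{-1/2}\Big(\frac{v_n}{1-\beta_2}\Big)^{1/2}.$$
This bounds $u_n$. The second inequality follows from (1.3). ∎

### 2.2 Invariance of an inactive first layer

We use the following special case of [6, Corollary 3.7 and Proposition 4.2]: in Setting 1.1, if $A$ is constant on an open interval, then $\inf\mathfrak L<\operatorname{Var}(Y)$.

*Proof of Theorem 1.2(i).* Put $\rho_n=\prod_{i\le n}(1-\kappa_i)\in(0,1]$. There is a non-empty open interval $J$ such that
$$s+\rho_n(z-s)\in I\setminus S\qquad\text{for all }z\in J,\ n\ge0. \tag{2.2}$$
If $s\in\overline I$, take a component of $I\setminus S$ whose closure contains $s$. If $\sum_n\kappa_n<\infty$, then $\inf_n\rho_n>0$, and any interval far enough out in $I$ works.

All masked and unmasked inputs lie in a fixed ball. With positive probability, all first-layer preactivations of $\Theta_0$ lie in $J$ for all inputs in this ball. On this event, (1.2), (2.2), and induction show that the first layer never receives a non-zero gradient, and that its preactivations at time $n$ have the form in (2.2). Every $\Theta_n$ then realizes a constant function on the support of $X$. Hence $\mathfrak L(\Theta_n)\ge\operatorname{Var}(Y)>\inf\mathfrak L$ for all $n$. ∎

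## 3 Reaching the optimal risk under non-summable weight decay

The main step of this section is Proposition 3.3. It says that suitable finite sequences of samples and learning rates lead from $\theta^s$ to nearly optimal parameters. We then construct a schedule that tries all sequences of rational learning rates. Throughout the section, $\beta_1<\beta_2$, $s\notin S$, and $A(s)A'(s)\ne0$.

### 3.1 A deterministic control system

Write $c=b_L$ for the output bias, and call all other coordinates *inner*. A *sample* is a triple $\zeta=(x,y,D)$, where $(x,y)$ lies in the support of $(X,Y)$ and $D$ has entries in $\{0,1\}$. It is *regular* at $\theta$ if no retained hidden unit has its preactivation in $S$. Put
$$G(\theta,\zeta)=\nabla\mathcal N^\theta(x,D),\qquad g(\theta,\zeta)=2\big(\mathcal N^\theta(x,D)-y\big)G(\theta,\zeta).$$
Neither regularity nor $G$ depends on $c$. A sample with $D=0$ is called *blank*. It is always regular, and its gradient is $g=2(c-y)e_c$.

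For $\gamma\ge0$ and $\zeta$ regular at $\theta$, the *step* $(\zeta,\gamma)$ maps a state $(\theta,m,v)$ to $(\theta',m',v')$, where, with $g=g(\theta,\zeta)$,
$$m'=\beta_1m+(1-\beta_1)g,\qquad v'=\beta_2v+(1-\beta_2)g^2,\qquad\theta'=\theta-\frac{\gamma m'}{\varepsilon+\sqrt{v'}} .$$
Regularity is an open condition. The step depends continuously on the state, on $\gamma$, on $(x,y)$, and on the non-zero entries of $D$. Under repetition of the step $(\zeta,0)$, every state with parameter $\theta$ converges to the *rest state* $\mathbf r(\theta,\zeta)=(\theta,g,g^2)$.

Fix a blank sample $\zeta_0$. Let $\Sigma$ be the closure of the set of states obtained from $\mathbf r(\theta^s,\zeta_0)$ by finitely many steps. By continuity, steps map $\Sigma$ into itself. Let $\mathcal R$ be the set of parameters of the states in $\Sigma$. If $\theta\in\mathcal R$, then $\mathbf r(\theta,\zeta)\in\Sigma$ for every $\zeta$ that is regular at $\theta$. In particular, $\mathcal R=\{\theta:\mathbf r(\theta,\zeta_0)\in\Sigma\}$ is closed.

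**Lemma 3.1.** *If $\theta\in\mathcal R$, then $\theta+\mathbb Re_c\subseteq\mathcal R$.*

*Proof.* Since $Y$ is not constant, there is a blank sample $\zeta$ with label $y\ne c$. From $\mathbf r(\theta,\zeta)$, the step $(\zeta,\gamma)$ replaces $c$ by $c-\gamma\psi(2(c-y))$ and fixes the inner coordinates. This reaches every point of the ray from $c$ through $y$. To reach an arbitrary $c'$, first move beyond both $y$ and $c'$, and then move back. ∎

### 3.2 Moving one parameter at a time

A very large output bias produces very large gradients. These inflate $v$ and thereby freeze the affected coordinates for some time. The next lemma uses this to isolate one coordinate.

**Lemma 3.2.** *Let $\theta\in\mathcal R$, let $\zeta$ be regular at $\theta$, and let $\tau\ge0$. Let $F$ be the set of non-zero coordinates of $G(\theta,\zeta)$, and put $\theta'=\theta-\tau\operatorname{sign}G(\theta,\zeta)$.*

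**(i)** *The vector $\theta'$ belongs to $\mathcal R$.*

**(ii)** *If $\zeta'$ is regular at $\theta'$ and $G(\theta',\zeta')$ has exactly one non-zero coordinate $j$ outside $F$, then $\theta'+\mathbb Re_j\subseteq\mathcal R$.*

*Proof.* Since $\beta_1<\beta_2$, we can choose $\rho$ with $\beta_1/\sqrt{\beta_2}<\rho<\sqrt{\beta_2}$. All limits below are taken as the integer $N$ tends to infinity.

Use Lemma 3.1 to change $c$ so that the gradient of $\zeta$ is $g=\rho^{-N}G(\theta,\zeta)$. From the corresponding rest state apply the step $(\zeta,\tau)$. Since $\psi(g)\to\operatorname{sign}G(\theta,\zeta)$, the resulting inner coordinates converge to those of $\theta'$. Lemma 3.1 and the closedness of $\mathcal R$ give (i).

For (ii), fix $c'\in\mathbb R$ and continue with $N$ blank steps. The first $N-1$ have rate zero. The last has the rate $\gamma^*$ that moves $c$ to $c'$. Before this last step we have $c=\frac12\rho^{-N}+O(1)$, and all gradients of $c$ have been $\rho^{-N}+O(1)$. The normalized update of $c$ therefore tends to $1$. So $\gamma^*$ exists for large $N$, and $0<\gamma^*=O(\rho^{-N})$.

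After these steps, every inner coordinate $i\in F$ satisfies
$$\frac{|m_i|}{\sqrt{v_i}}=\Big(\frac{\beta_1}{\sqrt{\beta_2}}\Big)^N=o(\rho^N),\qquad \sqrt{v_i}=\Big(\frac{\sqrt{\beta_2}}\rho\Big)^N|G_i(\theta,\zeta)|\to\infty, \tag{3.1}$$
while $m_i=v_i=0$ for $i\notin F$. In particular, the inner coordinates still converge to those of $\theta'$.

Finally apply the step $(\zeta',\gamma)$ with a fixed $\gamma\ge0$. Its gradient converges to $g'=rG(\theta',\zeta')$, where $r$ can be given any real value by the choice of $c'$. By (3.1), the displacement of every inner coordinate in $F$ tends to zero. The displacement of a coordinate $i\notin F$ tends to
$$-\gamma\,\frac{(1-\beta_1)g'_i}{\varepsilon+\sqrt{1-\beta_2}\,|g'_i|}.$$
This vanishes for $i\ne j$. For $i=j$ it takes every real value as $\gamma$ and $r$ vary. Lemma 3.1 and the closedness of $\mathcal R$ give (ii). ∎

**Proposition 3.3.** *We have $\inf_{\mathcal R}\mathfrak L=\inf\mathfrak L$.*

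*Proof.* Let $Q$ be a countable dense subset of the set of inputs that occur in samples. Its closure contains $X$ almost surely.

Take any $\theta^*$. After an arbitrarily small change of the biases, made layer by layer, no hidden preactivation $z_{k,i}(x,\mathbf 1)$ with $x\in Q$ lies in $S$. If an input or hidden unit has output zero on all of $Q$, set its outgoing weights to zero. This changes neither the risk nor the preactivations on $Q$. It suffices to prove that the resulting $\theta^*$ lies in $\mathcal R$.

We start from $\theta^s$ and give the coordinates their target values one at a time. We treat the layers in increasing order, and within each layer the weights before the biases. Let $\theta\in\mathcal R$ be the current vector. The output bias is covered by Lemma 3.1, and weights with target value zero need no change. So let the next coordinate be a hidden bias $b_{k,i}$, or a weight $W_{k,ij}$ with $W^*_{k,ij}\ne0$.

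*A temporary path to the output.* Put $i_k=i$ and $i_l=1$ for $l>k$. For $l>k$ let $w_l$ be the weight from $(l-1,i_{l-1})$ to $(l,i_l)$. For $k\le l\le L$ let $\zeta^l$ be a sample that retains exactly the units $(l,i_l),\dots,(L-1,i_{L-1})$. Define the set of coordinates
$$F_l=\{w_{l+1},b_{l+1,1},\dots,w_L,b_{L,1}\}.$$
At $\theta$, all $w_l$ vanish and all hidden biases on the path equal $s$. Near $\theta$, the units retained by $\zeta^l$ therefore have preactivations near $s$. So $\zeta^l$ is regular there, and $A$ and $A'$ do not vanish at these preactivations. If $l<L$ and $w_{l+2},\dots,w_L\ne0$, then (1.2) shows that the support of $G(\cdot,\zeta^l)$ is
$$F_l\quad\text{if }w_{l+1}=0,\qquad F_l\cup\{b_{l,i_l}\}\quad\text{if }w_{l+1}\ne0. \tag{3.2}$$

Fix a small $t\in(0,\frac12)$. For $l=L-1,L-2,\dots,k$, apply Lemma 3.2(i) with $\zeta^l$ and $\tau=t^{L-l}$. The step with index $l$ makes $w_{l+1}$ non-zero, and the later steps are too short to undo this. We obtain $\theta^t\in\mathcal R$ with $w_{k+1},\dots,w_L\neq0$. It differs from $\theta$ only on $F_k$, and $\theta^t\to\theta$ as $t\to0$. For $k=L$ we simply have $\theta^t=\theta$.

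*A bias.* Apply Lemma 3.2(ii) to the last of these steps, with $\zeta'=\zeta^k$. By (3.2), the only new coordinate is $b_{k,i}$.

*A weight.* Choose $x'\in Q$ at which the unit $(k-1,j)$ of $\theta^*$ has non-zero output. Let $\zeta'$ have input $x'$. Let it retain the units retained by $\zeta^k$, the unit $(k-1,j)$, and all units below layer $k-1$.

The layers below $k$ already have their target values, and $W_{k,ij}$ is still zero. Hence $\zeta'$ is regular at $\theta^t$, the preactivations on the path are the same as for $\zeta^k$, and no gradient passes below layer $k$. So $G(\theta^t,\zeta')$ differs from $G(\theta^t,\zeta^k)$ exactly by a non-zero entry at $W_{k,ij}$. Apply Lemma 3.2(ii) at $\theta^t$ with $\zeta=\zeta^k$ and $\tau=0$.

In both cases $\mathcal R$ contains the whole line through $\theta^t$ in the required coordinate direction. Letting $t\to0$ gives the same for $\theta$ and completes the induction. ∎

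### 3.3 A universal schedule

*Proof of Theorem 1.2(ii).*

*The schedule.* Enumerate the non-empty finite sequences of positive rationals as $\mathbf w_0,\mathbf w_1,\dots$. The schedule consists of *attempts* $j=1,2,\dots$, each preceded by a pause. In attempt $j$ the learning rates are the entries of $\mathbf w_\nu$, where $2^\nu$ is the largest power of two that divides $j$. In the pauses, $\gamma_n=2^{-n}$. During attempt $j$ and the pause before it, $p_n=1/\log(j+2)$.

Define $\Gamma_0=1$ and $\Gamma_n=(1-\kappa_n)\Gamma_{n-1}+\gamma_n$. Since $\sum_n\kappa_n=\infty$, we would have $\Gamma_n\to0$ in an infinite pause. So we can let attempt $j$ begin directly after step $2n_j$, where $n_j$ lies beyond the end of attempt $j-1$ and
$$\Gamma_i\le n_j\quad(i\le n_j),\qquad\Gamma_i\le1/j\quad(n_j\le i\le2n_j).$$
This construction uses only $(\kappa_n)$.

*The state at the start of an attempt.* Fix an instance of Setting 1.1. By conditioning, we may assume that $\Theta_0$ is deterministic. Lemma 2.1 gives $\|\Theta_n-\theta^s\|\le C\Gamma_n$, so $\Theta_{2n_j}\to\theta^s$. The polynomial bound on $A'$ gives
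$$\|m_{2n_j}\|+\|v_{2n_j}\|\le C\sum_{i\le2n_j}\beta_2^{2n_j-i}(1+\Gamma_{i-1})^C\Big(1+\sum_q|Y_i^q|^2\Big).$$
The terms with $i\le n_j$ have total expectation at most $C(1+n_j)^C\beta_2^{n_j}$. This is summable in $j$, so their total tends to zero almost surely. Let $Z_j$ be the total of the remaining terms. Its expectation is bounded in $j$, so there is $K$ with $\mathbb P(Z_j\le K)\ge\frac12$ for all $j$.

*Successful attempts.* Fix $\theta\in\mathcal R$ and $\eta>0$. Some finite sequence of steps leads from $\mathbf r(\theta^s,\zeta_0)$ to a parameter in the open $\eta$-ball around $\theta$. Put sufficiently many steps $(\zeta_0,0)$ in front of it. By continuity, the longer sequence leads into this ball from every state in the compact set
$$\{(\theta^s,m,v):v\ge0,\ \|m\|+\|v\|\le K+1\}.$$
This remains true under small perturbations. We may therefore assume that the rates form one of the sequences $\mathbf w_\nu$.

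As $j\to\infty$, the decay rates tend to $0$, while the bias corrections and the non-zero mask entries tend to $1$. Hence there is $\eta'>0$ with the following property for all large $j$ that use $\mathbf w_\nu$. Attempt $j$ ends within $\eta$ of $\theta$ provided that $\|m_{2n_j}\|+\|v_{2n_j}\|\le K+1$ and that, in each of its steps,

- all $M$ data pairs lie within $\eta'$ of the prescribed pair, and
- all $M$ masks drop exactly the prescribed units.

Let $E_j$ be the event that these two conditions hold and $Z_j\le K$. The events $E_j$ depend on the data and masks of disjoint time intervals, so they are independent. Moreover, $\mathbb P(E_j)\ge C^{-1}(\log j)^{-C}$ for large $j$, and the indices $j$ that use $\mathbf w_\nu$ form an arithmetic progression. By the second Borel–Cantelli lemma, infinitely many $E_j$ occur almost surely.

Thus each $\theta\in\mathcal R$ is almost surely an accumulation point of $(\Theta_n)$. Apply this to a minimizing sequence given by Proposition 3.3. ∎

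## 4 Parameters reachable by small steps

In this section we replace the large steps of Section 3 by flows. The main results are Propositions 4.4 and 4.5. We assume the hypotheses of Theorem 1.3, write $\mathcal X$ for the support of $X$, and put $\omega=1/(1-p)$. An input coordinate that vanishes on $\mathcal X$ affects neither the risk nor the other parameters, so we delete all such coordinates.

### 4.1 Admissible directions

A *control* is a triple $(x,D,r)$, where $x\in\mathcal X$, $r\in\mathbb R$, and $D$ is a mask of positive probability. It is *regular* at $\theta$ if no retained hidden unit has preactivation zero. On the open set where it is regular, it defines the $C^1$ vector field
$$\theta\mapsto-\psi\big(r\nabla\mathcal N^\theta(x,D)\big). \tag{4.1}$$
Replacing $r$ by $-r$ reverses this field.

Let $\mathcal V(\theta)$ be the linear span of the values at $\theta$ of all fields whose control is regular at $\theta$. Let $\mathcal P$ be the closure of the set of endpoints of finite concatenations of integral curves of the fields (4.1), started at $\theta^s$. By continuous dependence on initial values, $\mathcal P$ is invariant under these flows in both time directions.

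**Lemma 4.1.** *Let $(x,D,1)$ be regular at $\theta$, and let $G=\nabla\mathcal N^\theta(x,D)$. Then $\mathcal V(\theta)$ contains $G$ and each of the vectors*
$$E_t=\sum_{j:\,|G_j|=t}\operatorname{sign}(G_j)e_j,\qquad t>0.$$

*Proof.* For $r>0$ we have $\psi(rG)=\sum_t\frac{rt}{\varepsilon+rt}E_t$, where the sum is finite. The coefficients are rational functions of $r$ with distinct poles, so they are linearly independent. A vector orthogonal to $\mathcal V(\theta)$ is therefore orthogonal to every $E_t$. Finally, $G=\sum_ttE_t$. ∎

**Lemma 4.2.** *Let $Z$ be a locally Lipschitz vector field on an open set $O$, with $Z(\theta)\in\mathcal V(\theta)$ for all $\theta\in O$. Then every integral curve of $Z$ in $O$ that starts in $\mathcal P$ stays in $\mathcal P$.*

*Proof.* Let $\theta(t)$ be such a curve. Let $\rho(t)$ be its squared Euclidean distance to $\mathcal P$, and let $\bar\theta(t)\in\mathcal P$ be a nearest point. The flows (4.1) through $\bar\theta(t)$ stay in $\mathcal P$, so $\theta(t)-\bar\theta(t)$ is orthogonal to $\mathcal V(\bar\theta(t))$. Near any zero of $\rho$, the upper right derivative of $\rho$ is therefore at most
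$$2\big\langle\theta(t)-\bar\theta(t),\,Z(\theta(t))-Z(\bar\theta(t))\big\rangle\le C\rho(t).$$
Gronwall's lemma gives $\rho\equiv0$. ∎

### 4.2 Arbitrary targets with dropout

Let $p>0$. Call a hidden layer $k$ *strongly active* at $\theta$ if $z_{k,i}(x,D)>|W_{k+1,ji}|$ for all $i,j$, all $x\in\mathcal X$, and all masks with entries in $\{0,\omega\}$. This is an open condition on $\theta$.

**Lemma 4.3.** *Let $1\le k\le L$. Suppose that the layers $k,\dots,L-1$ are strongly active at $\theta$ and that all entries of $W_{k+1},\dots,W_L$ are non-zero. Then $\mathcal V(\theta)$ contains the coordinate directions of $b_k$ and of all layers above $k$. If, in addition, $k=1$ or layer $k-1$ is strongly active, then it also contains those of $W_k$.*

*Proof.* We use downward induction on $k$. The hypothesis implies both hypotheses for $k+1$, which settles the layers above $k$.

Retain only a single path from $(k,i)$ to the output. In the layers up to $k$, the only non-zero entry of the gradient is $\delta_{k,i}$, at $b_{k,i}$. Hence $e_{b_{k,i}}\in\mathcal V(\theta)$.

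Now retain $(k-1,j)$ as well. If $k=1$, the only new entry is $\delta_{1,i}\,\omega x_j$, at $W_{1,ij}$, and we choose $x$ with $x_j\ne0$. If $k\ge2$, the new entries are $\delta_{k,i}\,\omega b_{k-1,j}$ at $W_{k,ij}$ and $\delta_{k,i}\,\omega W_{k,ij}$ at $b_{k-1,j}$. Strong activity gives $b_{k-1,j}>|W_{k,ij}|$, so Lemma 4.1 separates them. ∎

**Proposition 4.4.** *If $p>0$, then $\inf_{\mathcal P}\mathfrak L=\inf\mathfrak L$.*

*Proof.*

*Step 1: a convenient target.* Take any $\theta^*$. If a hidden unit has $z_{k,i}(\cdot,\mathbf 1)\le0$ on $\mathcal X$, give it bias $1$ and zero incoming and outgoing weights. This leaves the risk unchanged. After an arbitrarily small perturbation, all entries of $W^*_2,\dots,W_L^*$ are non-zero, and every hidden unit has $z_{k,i}(x,\mathbf 1)>0$ for some $x\in\mathcal X$.

For each fixed $x$ there is a random mask $D$ with independent entries in $\{0,\omega\}$ such that $\mathbb E[z_k(x,D)]=z_k(x,\mathbf 1)$ for all $k$. Indeed, retain each input with probability $1/\omega$. If the identity holds for layer $k$, Jensen's inequality gives
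$$\mathbb E[A(z_{k,i}(x,D))]\ge A(z_{k,i}(x,\mathbf 1))\ge0.$$
So we can retain $(k,i)$ with a probability for which $\mathbb E[h_{k,i}]=A(z_{k,i}(x,\mathbf 1))$. The identity for layer $k+1$ follows.

Consequently, every hidden unit $(k,i)$ has a *witness*: an input in $\mathcal X$ and a $\{0,\omega\}$-valued mask on the layers below $k$ for which $z_{k,i}>0$. Dropping inactive units changes no output, so we may assume that all hidden units retained by the witness have positive preactivation.

Now multiply $W_1^*$ by $t^{L-1}$, each of $W^*_2,\dots,W^*_L$ by $t^{-1}$, and each $b^*_k$ by $t^{L-k}$. This multiplies $z_k$ by $t^{L-k}$ and preserves the risk. If a parameter is multiplied by $t^a$, then the partial derivative of $z_{k,i}$ with respect to it is multiplied by $t^{L-k-a}$. For $k\ge2$ this exponent is non-zero for every parameter on which $z_{k,i}$ depends, except $b_{k,i}$. For large $t$, the following therefore hold at the witness of each hidden unit $(k,i)$:

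- **(W1)** $z_{k,i}>|W^*_{k+1,1i}|$.
- **(W2)** If $k\ge2$, the only partial derivative of $z_{k,i}$ of modulus $1$ is the one with respect to $b_{k,i}$.

It suffices to show that this rescaled $\theta^*$ lies in $\mathcal P$.

The first layer needs one more definition. Let $a_i$ be the masked input of the witness of $(1,i)$, with all entries of modulus other than $1$ replaced by zero. Obtain $\theta^\circ$ from $\theta^*$ by adding $T(a_i,1)$ to the incoming weights and the bias of each unit $(1,i)$. Choose $T>0$ so large that $b^\circ_{1,i}>|W^*_{2,1i}|$ for all $i$.

*Step 2: setting the weights.* Let $B>s$ bound the absolute values of all entries of $\theta^*$ and $\theta^\circ$. Choose $B<B_1<\dots<B_{L-1}$ successively, so that layer $k$ is strongly active whenever its biases equal $B_k$, all weights are bounded by $B$, and $\|b_l\|\le B_l$ for $l<k$.

All hidden layers are strongly active near $\theta^s$. For a small $\tau>0$, follow this polygonal path from $\theta^s$:

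1. For $k=L,\dots,1$, move $W_k$ to $\tau W_k^\circ$.
2. For $k=L-1,\dots,1$, raise the biases of layer $k$ to $B_k$.
3. Move all weights linearly to those of $\theta^\circ$.

All hidden layers remain strongly active along this path. By Lemma 4.3, the direction of each segment lies in $\mathcal V$ on a neighbourhood of that segment. By Lemma 4.2, the path lies in $\mathcal P$.

*Step 3: lowering the biases.* We treat the hidden units one at a time, in increasing order of layers.

- For a unit $(1,i)$, first lower its bias to $b^\circ_{1,i}$, using a control that drops all inputs. Then subtract $T(a_i,1)$ from its incoming parameters, using its witness.
- For a unit $(k,i)$ with $k\ge2$, lower its bias to $b^*_{k,i}$, using its witness.

In each case the control also retains $(k,i),(k+1,1),\dots,(L-1,1)$, and no other unit from layer $k$ upwards. The lower layers have their target values and the higher hidden layers are strongly active. Moreover, $z_{k,i}>|W_{k+1,1i}|$ along the segment, by (W1) and the choice of $T$. In particular, the control is regular.

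By Lemma 4.3, $\mathcal V$ contains the directions of $b_{k+1}$ and of all layers above $k+1$. Modulo these directions, the gradient of the control equals
$$\omega\,\delta_{k+1,1}\big(z_{k,i}\,e_{W_{k+1,1i}}+W_{k+1,1i}\nabla z_{k,i}\big).$$
Lemma 4.1 therefore shows that $\mathcal V$ contains the part of $\nabla z_{k,i}$ formed by its entries of modulus $1$. By (W2) and the definition of $a_i$, this part is parallel to the segment. The argument also applies near the segment: the conditions used are open, and $\nabla z_{1,i}$ does not depend on $\theta$. So Lemma 4.2 keeps the path in $\mathcal P$.

Finally, the mask $D=0$ moves $b_L$ to $b_L^*$. ∎

### 4.3 Affine targets without dropout

**Proposition 4.5.** *In case (b) of Theorem 1.3, $\mathcal P$ contains a global minimizer of $\mathfrak L$.*

*Proof.* Write $\varphi(x)=\langle\alpha,x\rangle+\alpha_0$. Let $O$ be the open set of parameters for which all hidden preactivations are positive on $\mathcal X$. For $\theta\in O$ and $x\in\mathcal X$,
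$$\mathcal N^\theta(x,\mathbf 1)=\Lambda_0(\theta)+W_L\cdots W_1x,\qquad\Lambda_0(\theta)=\sum_{k=1}^LW_L\cdots W_{k+1}b_k.$$
Put $\Lambda_1(\theta)=W_L\cdots W_1\alpha$. Since $\mathcal X$ spans the input space affinely, Lemma 4.1 gives $\nabla\Lambda_0,\nabla\Lambda_1\in\mathcal V$ on $O$. So Lemma 4.2 applies to both fields.

First follow $\nabla\Lambda_0$ from $\theta^s$. The polynomial $\Lambda_0$ has non-negative coefficients and does not involve $W_1$. Hence $W_1$ stays zero, all coordinates are non-decreasing, and the curve stays in $O$. All hidden outputs are at least $s$, so downward induction shows that $W_L,\dots,W_2$ have positive entries at positive times. By symmetry, $W_L\cdots W_2=(\Pi,\dots,\Pi)$ for a scalar $\Pi$.

This scalar is unbounded on the maximal interval of existence. Otherwise all weights would be bounded, the biases would grow at most linearly, and the solution would exist for all times. That is impossible, since the entries of $W_L$ grow at speed at least $s$. Stop at a time when $\Pi>\max_{x\in\mathcal X}|\langle\alpha,x\rangle|/s$.

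Next follow $\nabla\Lambda_1$. The biases are now constant. We have $W_1=w\alpha^{\mathsf T}$, where $w$ starts at zero, and the entries of $w,W_2,\dots,W_L$ are non-decreasing. The number $\mu=W_L\cdots W_2w$ grows at speed at least $\Pi^2$, and the solution is bounded while $\mu\le1$. So $\mu$ reaches $1$. Until then $\|w\|\le1/\Pi$, which keeps the curve in $O$. At the endpoint the network equals $\varphi$ up to an additive constant.

It remains to adjust this constant. Shortly after the start of the first flow, the entry of $\nabla\mathcal N$ at $b_L$ is $1$. The entries at $W_L$ are slightly larger than $s$, hence different from $1$, and all other entries are close to $0$. By Lemmas 4.1 and 4.2, we can translate $b_L$ arbitrarily at that moment. Both flows commute with this translation, so every constant can be obtained. ∎

## 5 Reaching the optimal risk with decreasing learning rates

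In this section we show that the iterates return to $\theta^s$ infinitely often and then sometimes follow a given curve from Section 4. Subsections 5.1 and 5.2 assume the hypotheses of Theorem 1.3. By conditioning, we take $\Theta_0$ to be deterministic. Let $\mathcal F_n$ be generated by the data and masks up to time $n$. The *residual* of a sample is the masked network output minus the label.

### 5.1 Following a curve and returning to the start

**Lemma 5.1.** *Let $\theta\in\mathcal P$ and $\eta>0$. There are $T,\eta'>0$ and $\pi\in(0,1)$ such that the following holds for all large $n$. Let $n'$ be the first index with $\gamma_{n+1}+\dots+\gamma_{n'}\ge T$. Then, on the event $\{\|\Theta_n-\theta^s\|\le\eta',\ \|m_n\|+\|v_n\|\le1\}$,*
$$\mathbb P\big(\|\Theta_{n'}-\theta\|\le\eta\,\big|\,\mathcal F_n\big)\ge\pi^{n'-n}.$$

*Proof.* We may assume that $\theta$ is the endpoint of a concatenation $\theta(t)$, $0\le t\le T$, of finitely many integral curves of (4.1), with $\theta(0)=\theta^s$. By compactness there is $\rho>0$ such that, on each piece, the control stays regular when $\theta(t)$ and the input are changed by at most $\rho$. On these compact sets $\nabla\mathcal N$ is bounded and Lipschitz.

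Put $t_i=\gamma_{n+1}+\dots+\gamma_i$, and let $(x,D,r)$ be the control in force at time $t_{i-1}$. Call step $i$ *good* if all $M$ samples have mask $D$, input within $\eta'\le\rho$ of $x$, and residual within $\eta'$ of $r/2$. Suppose that $\|\Theta_{i-1}-\theta(t_{i-1})\|\le\rho$. Given the past, the inputs, and the masks, the residuals are then independent Gaussians with bounded means. So step $i$ is good with conditional probability at least some $\pi=\pi(\eta')>0$.

Suppose that all steps are good and that the iterates have so far stayed within $\rho$ of the curve. The implied constants below do not depend on $\eta'$ or $n$. With $\bar g_i=r\nabla\mathcal N^{\Theta_{i-1}}(x,D)$, we have $g_i=\bar g_i+O(\eta')$. The moments $m_i,v_i$ are bounded, and each step has length $O(\gamma_n)$.

Choose $J\in\mathbb N$ with $\beta_2^J\le\eta'$. Except during the first $J$ steps of each piece,
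$$m_i=\bar g_i+O(\eta'+J\gamma_n),\qquad v_i=\bar g_i^2+O(\eta'+J\gamma_n).$$
Since $\gamma_n,\lambda_n\to0$, it follows for large $n$ that
$$\Theta_i=\Theta_{i-1}-\gamma_i\psi(\bar g_i)+O\big(\gamma_i\sqrt{\eta'}\big).$$
The excepted steps contribute a total error $O(J\gamma_n)$. This is a perturbed Euler scheme, and the discrete Gronwall inequality gives $\|\Theta_i-\theta(t_i\wedge T)\|\le C\sqrt{\eta'}$ for large $n$.

Choose $\eta'$ with $C\sqrt{\eta'}<\min\{\rho,\eta\}$. By induction, the iterates then stay within $\rho$ of the curve until time $n'$, and they end within $\eta$ of $\theta$. ∎

**Lemma 5.2.** *Almost surely, the event $\Omega_n=\{\|m_n\|+\|v_n\|\le(\log n)^2\}$ occurs for all large $n$. Moreover, there are integers $\tau_n=o(\log n)$ such that, for every $\eta'>0$ and all large $n$, on $\Omega_n$,*
$$\mathbb P\big(\|\Theta_{n+\tau_n}-\theta^s\|\le\eta',\ \|m_{n+\tau_n}\|+\|v_{n+\tau_n}\|\le1\,\big|\,\mathcal F_n\big)\ge n^{-1/4}.$$

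*Proof.* Write $\gamma=\gamma_{2n}$ and $\lambda=\lambda_{2n}$. By (1.5), $\gamma^{-1}\lambda^{-C}=o(\log n)$ for every $C$. In particular, $\lambda^{-1}=(\log n)^{o(1)}$. Induction in (2.1) gives
$$\|\Theta_i-\theta^s\|\le C/\lambda\qquad(i\le2n). \tag{5.1}$$
For large $n$, the network outputs and their gradients up to time $2n$ are therefore bounded by $\lambda^{-C}$. The first $Mn$ noise variables are almost surely $O(\sqrt{\log n})$. This proves the first assertion.

Put $\tau'=\lceil(\log\log n)^2\rceil$, $\tau''=\lceil\gamma^{-1}\lambda^{-2}\rceil$, and $\tau_n=\tau'+\tau''$. In a step $i\in(n,2n]$ we have $\|g_i\|\le\lambda^2$ as soon as all residuals have modulus below a fixed power of $\lambda$. The residuals are conditionally Gaussian with means bounded by $\lambda^{-C}$, so this has conditional probability at least $\exp(-\lambda^{-C})$. It therefore happens in all $\tau_n$ steps after time $n$ with probability at least
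$$\exp(-\tau_n\lambda^{-C})=n^{-o(1)}.$$

Assume this event and $\Omega_n$. From time $n+\tau'$ until time $n+\tau_n$ we then have $\|m_i\|+\|v_i\|\le3\lambda^2$. Hence $\gamma_i\|u_i\|\le C\gamma_i\lambda^2\le C\lambda\kappa_i$ in these steps. Since $\kappa_i\ge\gamma\lambda$, (2.1) and (5.1) yield
$$\|\Theta_{n+\tau_n}-\theta^s\|\le C\lambda^{-1}e^{-1/\lambda}+C\lambda,$$
which tends to zero. ∎

### 5.2 Almost sure optimality

*Proof of Theorem 1.3.* Fix $\theta\in\mathcal P$ and $\eta>0$. Apply Lemma 5.2 at time $n$, and then Lemma 5.1 at time $n+\tau_n$. The second phase has at most $T/\gamma_{2n}+1=o(\log n)$ steps. So for large $n$, on $\Omega_n$, the iterates come within $\eta$ of $\theta$ during $(n,n+\log n]$ with conditional probability at least $n^{-1/2}$.

For $n=j^2$ these time windows are disjoint, and $\sum_j1/j=\infty$. By Lévy's conditional Borel–Cantelli lemma, there are almost surely infinitely many such visits. Thus $\theta$ is almost surely an accumulation point of $(\Theta_n)$. Propositions 4.4 and 4.5 now give (1.4). ∎

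**Corollary 5.3.** *Assume the hypotheses of Theorem 1.3. Let $\widehat{\mathfrak L}_n$ be the empirical risk, without dropout, on $n$ independent copies of $(X,Y)$ that are independent of the training. Let $\nu_n$ be the first minimizer of $i\mapsto\widehat{\mathfrak L}_n(\Theta_i)$ on $\{0,\dots,n\}$. Then $\mathfrak L(\Theta_{\nu_n})\to\inf\mathfrak L$ almost surely.*

*Proof.* By (5.1), $\|\Theta_i\|\le C\log n$ for $i\le n$ and $n\ge2$. Condition on the training and apply Rosenthal's inequality for sixth moments. For each $\eta>0$ this gives
$$\mathbb P\Big(\max_{i\le n}|\widehat{\mathfrak L}_n(\Theta_i)-\mathfrak L(\Theta_i)|>\eta\Big)\le C(\log n)^Cn^{-2}.$$
So the maximum tends to zero almost surely, and the claim follows from (1.4). ∎

### 5.3 A lower bound for faster decreasing learning rates

The last result shows that Theorem 1.3 does not extend to $\gamma_n=O(1/\log n)$. It uses the admissible choice $\beta_1=\beta_2=0$. We do not prove it for other momentum parameters.

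**Proposition 5.4.** *Let $(\gamma_n)$ be non-increasing with $0<\gamma_n\le K/\log(n+1)$. Take the ReLU activation, the architecture $(1,2,1)$, $M=1$, $p_n=0.9$, and $\beta_1=\beta_2=0$. Then there are data $Y=\varphi(X)+\xi$ as in Theorem 1.3 such that, for all $s$, all decay rates, and all initial values with non-negative output bias,*
$$\mathbb P\Big(\inf_n\mathfrak L(\Theta_n)>\inf_\theta\mathfrak L(\theta)\Big)\ge\tfrac34 .$$

*Proof.* Let $R\ge2$ be a constant to be chosen. Let $X$ be uniform on $\{\pm1,\pm(R+1),\pm(R+2)\}$, and put
$$\varphi(x)=\max\{R-x,0\}+(1+R^{-1})\max\{x+R,0\}-2R .$$
This function is non-negative and is realized by the architecture. Its three slopes are $-1$, $R^{-1}$, and $1+R^{-1}$.

*Nearly optimal networks have output bias at most $-R$.* Such a network is close to $\varphi$ at the six inputs. No three consecutive data points of $\varphi$ are collinear, so the network has a kink strictly inside the range of each consecutive triple. It has at most two kinks. They must therefore lie in $(-R-1,-1)$ and $(1,R+1)$.

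Its affine pieces $P_0,P_1,P_2$, from left to right, are thus close to those of $\varphi$ and have non-zero slopes. So some unit is active on each piece. This forces the unit with the left kink to be active on its right, and the other unit to be active on its left. Hence $b_L=P_0+P_2-P_1$, which is close to $-2R$.

*The output bias is unlikely to become so small.* Let $c_n$ be the output bias of $\Theta_n$. Then $c_n=(1-\kappa_n)c_{n-1}+\gamma_nV_n$ with $|V_n|\le1$. Choose $a>0$, independent of $R$, such that $\mathbb E[\psi(2(a+\xi))]\ge0.9$. With probability $0.81$ both hidden units are dropped, and then $V_n=\psi(2(Y_n^1-c_{n-1}))$. Since $\varphi\ge0$, on $\{c_{n-1}\le-a\}$ we have
$$\mathbb E[V_n|\mathcal F_{n-1}]\ge0.81\cdot0.9-0.19>\tfrac12 .$$

Put $\Delta_i=V_i-\mathbb E[V_i|\mathcal F_{i-1}]$ and $H_{j,n}=\sum_{i=j}^n\gamma_i(\frac12+\Delta_i)$. By Hoeffding's lemma and $\gamma_i\le\gamma_j$, the process $\exp(-H_{j,n}/\gamma_j)$ is a supermartingale in $n$. The maximal inequality gives
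$$\mathbb P\Big(\inf_{1\le j\le n}H_{j,n}<-3K\Big)\le\sum_{j\ge1}e^{-3K/\gamma_j}\le\sum_{j\ge1}(j+1)^{-3}<\tfrac14 .$$

Every excursion of $(c_n)$ into $(-\infty,-a]$ starts at a time $j\ge1$ with $c_j\ge-a-\gamma_1$. During the excursion weight decay only increases $c_n$, so $c_n\ge c_j+H_{j+1,n}$. With probability at least $\frac34$ we therefore have $c_n\ge-a-\gamma_1-3K$ for all $n$. Choose $R>a+\gamma_1+3K$. ∎
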